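\documentclass{IEEEtran}

\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Simple NC Algorithm for Popular Matchings with Strict One-Sided Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the popular matching problem, applicants rank posts, and the goal is a matching that loses no majority vote of the applicants against another matching. Hu and Garg proved that, for preference lists without ties, a popular matching and even a largest one can be found in NC when one exists. We give a short, self-contained proof of both results. After the standard reduction, every applicant has two options. We compute one transitive closure, read its rows as binary numbers, and give each applicant the option with the smaller number. One chain of inequalities shows that no post is taken twice. If the columns are suitably ordered, the same algorithm returns a popular matching of maximum cardinality.
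\end{abstract}

\section{Introduction}
Popularity, which goes back to G\"ardenfors \cite{gardenfors}, compares two matchings by letting the participants vote. We study the one-sided model, in which applicants rank posts and only applicants vote. For lists without ties, Abraham et al.\ \cite{abraham} showed that each applicant has at most two possible partners in popular matchings, and they derived a linear-time algorithm. The components of the resulting graph were studied by Mahdian \cite{mahdian} and by McDermid and Irving \cite{mcdermid}, whose {\em switching graph} describes all popular matchings of an instance. Kavitha and Nasre \cite{kavitha} considered popular matchings that are optimal under further criteria.

Hu and Garg \cite{hu} placed the problem without ties in NC. Their algorithm works in rounds, each of which finds maximal paths of degree-two vertices by doubling and removes those that end in a leaf. The analysis shows that these removals are safe, bounds the number of rounds, and uses Hall's condition and double counting to reduce the remainder to even cycles, which are matched separately. For maximum cardinality they use a second algorithm, based on the structure theorem of \cite{mcdermid}. Recently, Chatterjee et al.\ \cite{chatterjee} proved that bipartite matching is in NC, even with polynomially bounded weights; see also Kopparty and Saraf \cite{kopparty}. Together with \cite{abraham}, this implies both results of Hu and Garg, but by way of a much deeper algebraic theorem.

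Our proof draws on 2-satisfiability. Aspvall, Plass and Tarjan \cite{aspvall} choose between a literal and its negation by their positions in a topological order of the strong components of the implication graph. Cook and Luby \cite{cook} showed that a satisfying assignment can be found in NC. Lemma \ref{lem:cheap} below is the rule of \cite{aspvall}, with the order obtained by reading reachability sets as binary numbers, and we claim no new result on 2-satisfiability. What we add is its use for popular matchings and the observation that this particular order also controls which posts stay unmatched (Lemma \ref{lem:last}).

\subsection{Our Contributions}
All results are for strictly ordered, possibly incomplete, preference lists.
\begin{enumerate}
\item We give a new proof that the popular matching problem is in NC \cite[Theorem 3]{hu}. It has no removal rounds and no analysis of paths, cycles or components. Its core is the single line (\ref{eq:chain}).
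\item We show that the same algorithm, with a suitable numbering of the edges, solves the maximum-cardinality problem \cite[Theorem 10]{hu}. No second phase or switching graph is needed.
\item By trying linearly many numberings in parallel, we recover the weighted extension \cite[Section IV-E]{hu}.
\end{enumerate}
None of the cited results is used as a black box. In particular, we include a proof of the characterization from \cite{abraham}.

\subsection{Organization of the paper}
Section \ref{sec:pre} fixes notation. Section \ref{sec:pop} presents the algorithm and proves the main theorem. Section \ref{sec:max} treats maximum cardinality and weights, and Section \ref{sec:sum} closes with two questions.

\section{Preliminaries}\label{sec:pre}
\subsection{Popular Matching Problem}
An instance consists of a set $\mathcal{A}$ of applicants, a set $\mathcal{P}$ of posts, and for each applicant a non-empty, strictly ordered list of acceptable posts. Put $n=|\mathcal{A}|+|\mathcal{P}|$, and let $G$ be the bipartite graph of acceptable pairs. We write $M(a)$ for the post that applicant $a$ holds in a matching $M$ of $G$. An applicant compares two matchings by the post received, and being unmatched is worst.

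\begin{definition}
A matching $M$ is popular if, for every matching $M'$, at least as many applicants prefer $M$ to $M'$ as prefer $M'$ to $M$.
\end{definition}

Following \cite{abraham}, we append to the list of each applicant $a$ a private {\em last resort} $l(a)$, also called an $l$-post, which stands for being unmatched. This changes no vote, and it lets us consider only {\em applicant-complete} matchings, those that cover $\mathcal{A}$. The {\em size} of such a matching is $|\mathcal{A}|$ minus the number of $l$-posts it uses.

An NC algorithm is deterministic and runs in polylogarithmic time on polynomially many processors. Our bounds are for the CREW PRAM.

\section{Finding a Popular Matching in NC}\label{sec:pop}
\subsection{Characterizing Popular Matchings}
Write $f(a)$ for the first choice of $a$, and call the posts of this form $f$-posts. Write $s(a)$ for the best post on the list of $a$ that is not an $f$-post, and call the posts of this form $s$-posts. The post $s(a)$ exists because $l(a)$ is not an $f$-post.

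\begin{theorem}[Abraham et al.\ \cite{abraham}]\label{thm:char}
An applicant-complete matching $M$ is popular exactly when
\begin{enumerate}[(i)]
\item $M$ covers all $f$-posts, and
\item every applicant $a$ holds $f(a)$ or $s(a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M$ be popular. We claim that if $a$ prefers $p$ to $M(a)$, then $p$ is held by an applicant who ranks it first. If $p$ were free, moving $a$ to $p$ would win the vote. If $p$ were held by $b$ with $f(b)\ne p$, we could move $a$ to $p$ and $b$ to $f(b)$, and send any third applicant holding $f(b)$ to its last resort. Two applicants would gain and at most one would lose. This proves the claim.

By the claim, every $f$-post is held by an applicant who ranks it first, which gives (i). Also by the claim, no $a$ prefers $s(a)$ to $M(a)$. So $M(a)$ is either $s(a)$ or an $f$-post, and in the second case it is $f(a)$. This gives (ii).

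Conversely, assume (i) and (ii), and let $a$ prefer $M'$ to $M$. Then $M'(a)$ is better than $s(a)$, so it is an $f$-post. Its holder in $M$ exists by (i), ranks it first by (ii), and therefore prefers $M$ to $M'$. Distinct applicants $a$ give distinct holders, so $M$ is popular.
\end{proof}

The {\em reduced graph} $G'$ consists of the $m=2|\mathcal{A}|$ edges $(a,f(a))$ and $(a,s(a))$ and their endpoints. By (ii), every popular matching is an applicant-complete matching of $G'$.

\subsection{Algorithmic Results}
Number the edges of $G'$ from $0$ to $m-1$ in any way, and identify each edge with its number. For an edge $e$, let $\bar e$ be the other edge at the same applicant.

\begin{definition}
The implication graph $D$ has the edges of $G'$ as its vertices. It has an arc $e\to\bar g$ for every ordered pair of distinct edges $e,g$ that share a post. Let $R(e)$ be the set of vertices reachable from $e$ in $D$, including $e$. The cost of $e$ is
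\[
c(e)=\sum_{g\in R(e)}2^{g}.
\]
\end{definition}

An arc says that once a post is taken, every other applicant adjacent to it must use its other edge. Thus every applicant-complete matching $N$ of $G'$, or of a connected component of $G'$, satisfies
\begin{equation}\label{eq:closed}
e\in N\quad\Longrightarrow\quad R(e)\subseteq N.
\end{equation}

Algorithm \ref{alg:pop} gives every applicant its cheaper edge. It ends with the promotion step of \cite{abraham}.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{An instance with strictly ordered lists.}
\KwOut{A popular matching, or ``none''.}
construct $G'$ and $D$, and compute all costs $c(e)$\;
\lIf{$c(e)=c(\bar e)$ for some $e$}{\Return ``none''}
$M:=\{e : c(e)<c(\bar e)\}$\;
\ForEach{$f$-post $p$ not covered by $M$, in parallel,}{
move the first applicant $a$ with $f(a)=p$ to $p$\;}
\Return the resulting matching\;
\caption{Popular Matching by Cheaper Edges}
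\label{alg:pop}
\end{algorithm}

\subsubsection{Correctness}
The following lemma justifies lines 2 and 3.

\begin{lemma}\label{lem:cheap}
If $c(e)=c(\bar e)$ for some edge $e$, then $G'$ has no applicant-complete matching. Otherwise $M=\{e : c(e)<c(\bar e)\}$ is one.
\end{lemma}

\begin{proof}
If $c(e)=c(\bar e)$, then $R(e)=R(\bar e)$, and this set contains both $e$ and $\bar e$. An applicant-complete matching would contain one of these two edges, and so by (\ref{eq:closed}) both, which is impossible.

Otherwise $M$ has exactly one edge at each applicant. Costs do not increase along arcs, since $x\to y$ implies $R(x)\supseteq R(y)$. If distinct edges $e,g\in M$ shared a post, the arcs $e\to\bar g$ and $g\to\bar e$ would give
\begin{equation}\label{eq:chain}
c(e)\ge c(\bar g)>c(g)\ge c(\bar e)>c(e),
\end{equation}
a contradiction.
\end{proof}

By Theorem \ref{thm:char}(ii), the answer ``none'' is therefore correct. In the promotion step, distinct $f$-posts receive distinct applicants, and only $s$-posts are vacated. So the output is a matching that satisfies (i) and (ii), and it is popular.

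\subsubsection{Complexity}
Marking the $f$-posts, finding each $s(a)$ and choosing the applicants to promote all amount to taking ORs or minima of $O(n)$ values, in $O(\log n)$ time. Each entry of the adjacency matrix of $D$ is found in constant time. Put ones on the diagonal of this matrix and square it $\lceil\log_2 m\rceil$ times as a Boolean matrix. Each squaring takes $O(\log n)$ time on $O(n^3)$ processors. Row $e$ of the result is the indicator vector of $R(e)$, that is, the binary expansion of $c(e)$. Two rows are compared at their highest differing position in $O(\log n)$ time.

This completes the proof of the main theorem.

\begin{theorem}\label{thm:main}
For strictly ordered lists, Algorithm \ref{alg:pop} returns a popular matching or correctly reports that there is none, in $O(\log^2 n)$ time on $O(n^3)$ processors. In particular, this problem is in NC.
\end{theorem}

\subsection{Example of the Algorithm}
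Take the lists
\[
a_1: p_1\,p_3,\quad a_2: p_1,\quad a_3: p_2\,p_1\,p_4,\quad a_4: p_2\,p_4 .
\]
The $f$-posts are $p_1$ and $p_2$. With the numbering in Figure \ref{fig:ex}, the arcs of $D$ are $0\to7$, $1\to4$, $2\leftrightarrow6$ and $3\leftrightarrow5$. The cheaper edges form a popular matching of size four, and no promotion is needed.

\begin{figure}[h]
\centering
$\begin{array}{c|c|c|r}
\text{edge} & e & R(e) & c(e)\\ \hline
(a_1,p_1) & 0 & \{0,7\} & 129\\
(a_1,p_3) & 4 & \{4\} & \underline{16}\\ \hline
(a_2,p_1) & 1 & \{1,4\} & \underline{18}\\
(a_2,l(a_2)) & 7 & \{7\} & 128\\ \hline
(a_3,p_2) & 2 & \{2,6\} & 68\\
(a_3,p_4) & 5 & \{3,5\} & \underline{40}\\ \hline
(a_4,p_2) & 3 & \{3,5\} & \underline{40}\\
(a_4,p_4) & 6 & \{2,6\} & 68
\end{array}$
\caption{The two edges of each applicant, with the smaller cost underlined}
\label{fig:ex}
\end{figure}

\section{Finding a Maximum-Cardinality Popular Matching in NC}\label{sec:max}
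We now use the freedom in the numbering. Line 2 of Algorithm \ref{alg:pop} detects instances without a popular matching under any numbering, so assume that a popular matching exists. Throughout this section, $M$ is the matching of cheaper edges from Lemma \ref{lem:cheap}, before promotion.

\subsection{Algorithmic Results}
A numbering {\em follows} a linear order of the posts of $G'$ if edges at earlier posts have smaller numbers than edges at later posts. The {\em standard order} lists the $f$-posts first, then the $s$-posts that are not $l$-posts, and finally the $l$-posts of $G'$, each group by index. To find a largest popular matching, run Algorithm \ref{alg:pop} with a numbering that follows the standard order.

\subsection{Correctness}
\begin{lemma}\label{lem:last}
Let the numbering follow any order of the posts. Let $K$ be a component of $G'$ in which some applicant-complete matching of $G'$ misses a post. Then $K$ is a tree, every applicant-complete matching of $G'$ misses exactly one post of $K$, and $M$ misses the last post of $K$.
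\end{lemma}

\begin{proof}
If $K$ has $k$ applicants, then it has $2k$ edges and at least $k+1$ posts. Being connected, it is a tree with exactly $k+1$ posts. This proves the first two claims.

Root $K$ at its last post $q$, and let $N$ match each applicant of $K$ to its only child. Let $e$ be any edge at $q$. Then $\bar e\in N$, so $R(\bar e)\subseteq N$ by (\ref{eq:closed}). Since $N$ misses $q$, all its edges have numbers below $e$. Hence $c(\bar e)<2^e\le c(e)$, and $e\notin M$.
\end{proof}

Now take the standard order. A post $f(a)$ is never last in its component, because $s(a)$ comes later. So $M$ covers all $f$-posts by Lemma \ref{lem:last}, and the algorithm returns $M$ unchanged.

Suppose that another popular matching misses an $l$-post of a component $K$. By Lemma \ref{lem:last}, it misses no other post of $K$, and $M$ misses the last post of $K$, which is also an $l$-post. Thus in every component $M$ uses no more $l$-posts than any other popular matching, and $M$ has maximum size.

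\subsection{Complexity}
Order the edges by post, breaking ties by applicant. The number of an edge is the count of edges before it, which takes $O(\log n)$ time on $O(n^2)$ processors in total. We have proved the following.

\begin{theorem}\label{thm:max}
For strictly ordered lists, Algorithm \ref{alg:pop} with a numbering that follows the standard order returns a maximum-cardinality popular matching or correctly reports that no popular matching exists, in $O(\log^2 n)$ time on $O(n^3)$ processors.
\end{theorem}

\subsection{Optimal Popular Matchings}
Suppose that every edge, including those at last resorts, has an integer weight given in binary. As in \cite{mcdermid,hu}, we optimize in each component separately. For each edge $e=(a,p)$ of $G'$, choose a numbering that follows an order with $p$ last and gives $e$ the highest number. Let $M_e$ be the matching of cheaper edges for this numbering.

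\begin{lemma}\label{lem:all}
For every applicant-complete matching $N$ of $G'$ and every component $K$, there is an edge $e$ of $K$ such that $M_e$ and $N$ agree on $K$.
\end{lemma}

\begin{proof}
Two matchings that cover the same vertices differ by a disjoint union of cycles. If $N$ misses a post $p$ of $K$, let $e$ be any edge at $p$. By Lemma \ref{lem:last}, $K$ is a tree in which both $N$ and $M_e$ miss only $p$, so they agree on $K$.

Otherwise every applicant-complete matching of $G'$ covers all of $K$. Then $K$ has as many vertices as edges, so it has exactly one cycle. Choose an edge $e\notin N$ on this cycle. By (\ref{eq:closed}), $R(\bar e)$ lies in $N$ and so omits $e$. When $e$ has the highest number, this gives $c(\bar e)<c(e)$, so $e\notin M_e$. Hence the symmetric difference of $M_e$ and $N$ does not contain the only cycle of $K$, and they agree on $K$.
\end{proof}

\begin{theorem}
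For strictly ordered lists and integer weights in binary, there is an NC algorithm that returns a popular matching of maximum (or minimum) weight or correctly reports that no popular matching exists.
\end{theorem}

\begin{proof}
Test existence by Theorem \ref{thm:main}. Compute the $m$ matchings $M_e$ in parallel, and find the components of $G'$ by repeated squaring. For each component $K$, consider the restrictions of the $M_e$ to $K$ that cover all $f$-posts of $K$, and keep one of best weight. Adding and comparing binary integers is in NC. The conditions of Theorem \ref{thm:char} apply to each component separately, so the union of the kept restrictions is popular. It is optimal by Lemma \ref{lem:all}.
\end{proof}

\section{Summary and Open Problems}\label{sec:sum}
For strict one-sided preferences, a largest popular matching can be read off from one transitive closure, with one comparison per applicant. The gain is in the proof and not in efficiency: repeated squaring performs $O(n^3\log n)$ operations, whereas the sequential algorithm of \cite{abraham} takes linear time. Is there an equally short argument that gives polylogarithmic time and nearly linear work?

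Our argument needs each applicant to have only two options, so it does not cover ties. With ties, the problem is at least as hard as maximum-cardinality bipartite matching \cite[Theorem 11]{hu}. Is there a combinatorial NC algorithm for that case? It would give an alternative to the algebraic algorithm of \cite{chatterjee}.

\end{document}
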